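# Counting Higher-Order Equations by Their Solutions: Sharp Entropy Bounds for Lipschitz and Hölder ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE of order $m$ in $\mathbb R^d$ can be rewritten as a first-order system in $\mathbb R^{md}$. We show that this reduction does not preserve complexity when equations are compared by the Hausdorff distance between their solution sets. First-order Lipschitz systems in $\mathbb R^{md}$ have metric entropy of order $\epsilon^{-md}$. Lipschitz equations of order $m\ge2$ have entropy of order $\epsilon^{-(md-1)}$, with one exception: for scalar equations $\ddot x=f(x,\dot x)$ the order is $\epsilon^{-1}\log^{5/2}(1/\epsilon)$. More generally, we determine the entropy up to constant factors for every order, every dimension, every Hölder smoothness $s\ge1$, and every number $k<m$ of observed derivatives. There is a phase transition at $s=(m-k)(md-1)$, where the answer is governed by a version of Talagrand's small ball inequality. We also determine how many solutions are needed to recover a higher-order equation.

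## 1 Introduction

Pan and Bölcskei [1] compare two ODEs through the Hausdorff distance between their solution sets, and use this distance to study the complexity of learning equations. Their complexity analysis is confined to first-order equations, since an equation

$$x^{(m)}=f\big(x,\dot x,\dots,x^{(m-1)}\big),\qquad x(t)\in\mathbb R^d,\tag{1}$$

is also a first-order system in dimension $n=md$. We ask whether this reduction preserves complexity. *Does it take as many bits to describe the solutions of (1) as those of a first-order system on the same state space?*

Two comparisons suggest that it does. Functions of $n$ variables with smoothness $s$ have metric entropy of order $\epsilon^{-n/s}$ [2], and so do first-order systems in $\mathbb R^n$ (Example 4.1). Nevertheless, the entropy of the equations (1) is smaller by a power of $\epsilon$ for every $m\ge2$. Theorem 5.1 gives its exact order, and Table 1 lists some cases.

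| ODE class | Observed | Entropy of the functions $f$ | Entropy of the ODEs |
|---|---|---|---|
| $m=1$, Lipschitz | $x$ | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| $m=2$, $d=1$, Lipschitz | $x,\dot x$ | $\epsilon^{-2}$ | $\epsilon^{-1}\log^{5/2}(1/\epsilon)$ |
| $m=2$, $d=1$, Lipschitz | $x$ | $\epsilon^{-2}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| $m=2$, $d=1$, $s=2$ | $x,\dot x$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ |
| $m=2$, $d=1$, $s=2$ | $x$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}\log^{9/4}(1/\epsilon)$ |
| $m\ge2$, $md\ge3$, Lipschitz | $x,\dots,x^{(k)}$, any $k<m$ | $\epsilon^{-md}$ | $\epsilon^{-(md-1)}$ |

*Table 1: Orders of metric entropy, sharp up to constant factors.*

The reason is that a moving solution averages $f$ along its path. A first-order system can be slow everywhere, and then nothing is averaged. The state of a higher-order equation must move unless $\dot x,\dots,x^{(m-1)}$ are all small. We split the state space according to speed and show that each piece has the entropy of a class of functions with mixed smoothness. The same splitting gives the optimal number of solution observations (Theorem 5.2).

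*Organization of the paper.* Section 2 discusses earlier work, and Section 3 defines the classes and distances. Section 4 relates solution sets to functions of mixed smoothness. Section 5 derives the entropy and the sample complexity. The appendices contain standard tools and two deferred proofs.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(p,R)$ for a closed ball, and $B_R=B(0,R)$. The first unit vector of $\mathbb R^d$ is $e_1$, and $\mathbb D=\{1,\frac12,\frac14,\dots\}$. Logarithms are to base 2.

For $s\ge1$, write $s=q+\alpha$ with an integer $q\ge0$ and $\alpha\in(0,1]$, and set

$$[g]_s=\max_{|\nu|=q}\sup_{z\ne z'}\frac{|\partial^\nu g(z)-\partial^\nu g(z')|}{|z-z'|^\alpha},\qquad \|g\|_{\mathcal H^s}=\max_{|\nu|\le q}\|\partial^\nu g\|_\infty+[g]_s .$$

For integer $s$, the space $\mathcal H^s$ is the Sobolev space $W^{s,\infty}$. For a curve on $[0,T]$, let $\|x\|_{C^k}=\sum_{j\le k}\|x^{(j)}\|_\infty$.

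The metric entropy $H(\epsilon;A,\rho)$ is the logarithm of the least number of sets of $\rho$-diameter at most $\epsilon$ that cover $A$. Using balls instead changes $\epsilon$ by at most a factor 2. Constants $c,C>0$, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters $m,d,s,k,L,K,D,T$.

## 2 Related literature

The closest work is [1]. It proves that the logarithm of the metric entropy of scalar first-order Lipschitz ODEs with compactly supported right-hand sides is of order $\log(1/\epsilon)$. For Lipschitz equations of order $m$ and $k=m-1$, its identification bounds [1, Theorem 4.4], combined with [2], place the entropy between $\epsilon^{-n/2}$ and $\epsilon^{-n}$. By Theorem 5.1, neither bound is sharp for any $m\ge2$. The sampling scheme in [1, Section 5.2] uses of order $\epsilon^{-2d}$ solutions of a first-order system.

Zhu and Mirzaei [3] bound the covering numbers of the union of the solution sets of a class of ODEs, including higher-order ones. There an element of the metric space is one curve, whereas here it is a whole solution set.

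Schötz [4] and Schötz and Siebel [5] study minimax estimation of first-order equations from noisy trajectories. Their "snake" model assumes that the observed trajectories are dense in the domain at a given scale. We construct initial states that guarantee this for all equations (1) at once. Bump perturbations, and the construction of a vector field by conjugating a known flow, both appear in [5]. Flow boxes of size proportional to the speed are a standard device in dynamics, going back to Liao [6].

The critical case draws on the theory of mixed smoothness. For bivariate functions with mixed derivative in $L^2$, the entropy in the uniform norm has order $\epsilon^{-1}\log^{3/2}(1/\epsilon)$, by Kuelbs and Li [7] and Talagrand [8]. Extensions to other smoothness and integrability exponents, including $L^\infty$, are due to Temlyakov [9, 10] and Belinsky [11]; see [12] for the history. We borrow three methods from this literature: Gaussian estimates on hyperbolic layers, the Riesz product of Halász [13] and Temlyakov [14], and interpolation to reach $L^\infty$. Our function class differs from the classical ones, so we give its entropy estimate in full.

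## 3 Problem Setup

### 3.1 Classes of ordinary differential equations

Fix integers $m,d\ge1$, a real number $s\ge1$, and $L,K,D,T>0$. Put $n=md$.

**Definition 3.1.** We identify equation (1) with its right-hand side, and consider the class

$$\mathcal F^s=\{f:\mathbb R^n\to\mathbb R^d:\ |f(0)|\le K,\ \operatorname{Lip}(f)\le L,\ [f]_s\le L\}.$$

For $s=1$ this is the Lipschitz class of [1]. By interpolation, the derivatives of orders $1,\dots,q$ are bounded uniformly over $\mathcal F^s$.

The state $z=(z_0,\dots,z_{m-1})\in(\mathbb R^d)^m$ evolves under the vector field

$$F_f(z)=(z_1,\dots,z_{m-1},f(z)).$$

Let $\Phi_f^t$ be its flow. Let $x_f(t;z)$ be the solution of (1) with initial state $z$, and let $S_fz$ be its restriction to $[0,T]$. Fix $M\ge1$ such that $\operatorname{Lip}(F_f)\le M$ and $\sup_{B_D}|F_f|\le M$ for all $f\in\mathcal F^s$.

For $m\ge2$, all equilibria lie in the $d$-dimensional subspace $E=\{z_1=\dots=z_{m-1}=0\}$. More precisely,

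$$|F_f(z)|\ge\operatorname{dist}(z,E).\tag{2}$$

### 3.2 Hausdorff distance between equations

**Definition 3.2.** For $0\le k\le m-1$, let

$$\rho_k(f,g)=\max\Big\{\sup_{z\in B_D}\inf_{z'\in B_D}\|S_fz-S_gz'\|_{C^k},\ \sup_{z'\in B_D}\inf_{z\in B_D}\|S_fz-S_gz'\|_{C^k}\Big\}.$$

The distance of [1] is $\rho_{m-1}$, while $\rho_0$ compares positions only. Each $\rho_k$ is a pseudometric. If $\rho_k(f,g)=0$, the two compact solution sets coincide, and hence $f=g$ on $B_D$. Throughout, we write

$$r=m-k\ge1 .$$

We will compare solution sets with the following class.

**Definition 3.3.** Let $m\ge2$, and let $\Omega\subset\mathbb R\times\mathbb R^{n-1}$ be a nondegenerate compact box. The class $\mathcal U=\mathcal U(\Omega)$ consists of the real functions $u(t,y)$ on $\mathbb R^n$ that are supported in $\Omega$ and satisfy $\|\partial_t^ju\|_{\mathcal H^s}\le1$ for $0\le j\le m$. Distances in $\mathcal U$ are measured by

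$$\|u\|_{(k)}=\sum_{j\le k}\|\partial_t^ju\|_\infty .$$

Here $t$ plays the role of time, and $y$ labels the solutions through a cross-section.

## 4 Comparison results for classes of ODEs

### 4.1 Bounds on the Hausdorff distance

When $k<m-1$, solutions of different equations can be $\epsilon$-close in $C^k$ although their initial states are much further apart. This cannot happen for solutions of the same equation.

**Lemma 4.1.** Let $0<\tau\le T$. For all $f\in\mathcal F^s$ and $z,z'\in\mathbb R^n$,

$$c_\tau|z-z'|\le\sup_{[0,\tau]}|S_fz-S_fz'|\le\|S_fz-S_fz'\|_{C^k}\le C|z-z'|.$$

*Proof.* The last bound is Grönwall's inequality. For the first, put $e=S_fz-S_fz'$ and take all norms on $[0,\tau]$. The equation gives $\|e^{(m)}\|_\infty\le L\|e\|_{C^{m-1}}$. The interpolation inequality for intermediate derivatives gives

$$\|e\|_{C^{m-1}}\le\tfrac1{2L}\|e^{(m)}\|_\infty+C_\tau\|e\|_\infty .$$

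Hence $|z-z'|\le\|e\|_{C^{m-1}}\le2C_\tau\|e\|_\infty$. ∎

**Lemma 4.2 (Lower bound).** Let $f,g\in\mathcal F^s$ and $z\in B_D$. Suppose that $k=m-1$, or that $S_fz=S_gz$ on $[0,\tau]$ for a fixed $\tau>0$. Then $\rho_k(f,g)\gtrsim\|S_fz-S_gz\|_{C^k}$.

*Proof.* For every $z'$ we have $|z-z'|\lesssim\|S_fz-S_gz'\|_{C^k}$. This is immediate in the first case, and follows from Lemma 4.1 for $g$ in the second. Therefore

$$\|S_fz-S_gz\|_{C^k}\le\|S_fz-S_gz'\|_{C^k}+C|z-z'|\lesssim\|S_fz-S_gz'\|_{C^k}.$$

Take the infimum over $z'\in B_D$. ∎

**Example 4.1 (First-order systems).** For $m=1$ we have $H(\epsilon;\mathcal F^s,\rho_0)\asymp\epsilon^{-d/s}$. The upper bound follows from Grönwall's inequality and [2]. For the lower bound, place $\asymp\delta^{-d}$ disjoint bumps in $B_D$, each equal to $c\delta^se_1$ on a ball of radius $\delta$. For small $c$, the sum of any subset of them belongs to $\mathcal F^s$. The solution starting at the center of a bump moves by $cT\delta^s$ if the bump is present, and is constant otherwise. By Lemma 4.2, these sums have mutual distances $\gtrsim\delta^s$.

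The next lemma lets us match solutions without regard to the constraint on initial states, provided the boundary of $B_D$ is treated separately.

**Lemma 4.3 (Upper bound).** Let $f,g\in\mathcal F^s$ and $\epsilon>0$. Assume that

1. for each $z\in B_D$ there is $z'\in\mathbb R^n$ with $\|S_fz-S_gz'\|_{C^k}\le\epsilon$, and likewise with $f$ and $g$ exchanged;
2. $\|S_f\zeta-S_g\zeta\|_{C^k}\le\epsilon$ whenever $\zeta=0$ or $|\zeta|=D$.

Then $\rho_k(f,g)\le C\epsilon$.

*Proof.* Fix $z\in B_D$. Choose points $0=a_0,a_1,\dots,a_N=z$ in order along the segment from $0$ to $z$, with steps at most $\epsilon$. Let $a_i'$ be the partner of $a_i$ from assumption 1, where we take $a_0'=0$ by assumption 2. Lemma 4.1, applied to $f$ and then to $g$, gives $|a'_{i+1}-a'_i|\le C\epsilon$.

If $a_N'\in B_D$, it is an admissible partner for $z$. Otherwise some $a_i'$ lies within $C\epsilon$ of a point $\zeta$ with $|\zeta|=D$. The curves $S_fa_i$, $S_ga_i'$, $S_g\zeta$, $S_f\zeta$ are then within $C\epsilon$ of each other. Lemma 4.1 gives $|a_i-\zeta|\le C\epsilon$, so $|z-a_i|=|z|-|a_i|\le C\epsilon$. Thus $\|S_fz-S_g\zeta\|_{C^k}\le C\epsilon$. Exchanging $f$ and $g$ completes the proof. ∎

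### 4.2 Cross-sections for higher-order ODEs

From now on, $m\ge2$. Let $\Sigma_i$, for $1\le i\le n$, be the face of $[0,1]^n$ on which the $i$-th coordinate vanishes. For a constant $\kappa\in(0,1)$ and $v\in\mathbb D$, put

$$P_v=\{p\in\kappa v\mathbb Z^n\cap B_{2D}:\operatorname{dist}(p,E)\le2Mv\},$$

$$P_v(f)=\{p\in\kappa v\mathbb Z^n\cap B_{2D}:|F_f(p)|\le2Mv\}.$$

By (2),

$$P_v(f)\subset P_v,\qquad\#P_v\lesssim v^{-d}.\tag{3}$$

**Lemma 4.4.** The constant $\kappa$ can be chosen so that, for all $f\in\mathcal F^s$, $\delta\in\mathbb D$ and $z\in B_D$, one of the following holds.

(a) There is $p\in P_\delta(f)$ with $|z-p|\le\delta$.

(b) There are $v\in\mathbb D$ with $v>\delta$, a point $p\in P_v(f)$, an index $i$, and $z'\in p+v\Sigma_i$ such that $|z-z'|\le D/4$ and $z=\Phi_f^t(z')$ for some $t\in[0,T]$.

*Proof.* Write $F=F_f$ and $D_1=\min\{1,D\}$. Choose $\tau\in(0,T]$ with $e^{M\tau}-1\le1/(2\sqrt n)$ and $2M\tau\le D_1/4$. Set $\kappa=\tau/(4\sqrt n)$.

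If $|F(z)|\le M\delta$, a nearest point of $\kappa\delta\mathbb Z^n$ satisfies (a).

Otherwise $Mv/2<|F(z)|\le Mv$ for some $v\in\mathbb D$ with $v>\delta$. For $0\le t\le\tau$, Grönwall's inequality gives

$$|F(\Phi_f^{-t}z)-F(z)|\le(e^{Mt}-1)|F(z)|\le\frac{|F(z)|}{2\sqrt n}.$$

Some coordinate of $F(z)$, say the $i$-th, has modulus at least $|F(z)|/\sqrt n$. The $i$-th coordinate of $\Phi_f^{-t}z$ therefore changes by at least $\kappa v$ over $[0,\tau]$. So it belongs to $\kappa v\mathbb Z$ at some point $z'$ of this arc.

Round the coordinates of $z'$ down to obtain $p\in\kappa v\mathbb Z^n$. Then $z'\in p+v\Sigma_i$, and

$$|z-z'|\le2M\tau v\le D_1v/4,\qquad|z-p|\le D_1v/2 .$$

Thus $p\in P_v(f)$, and (b) holds. ∎

### 4.3 From equations to functions of mixed smoothness, and back

We next show that the solutions through a cross-section of size $v$ vary like the functions in $v^s\mathcal U$.

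**Lemma 4.5.** Fix a smooth map $\omega:\mathbb R^{n-1}\to\mathbb R^n$ and a compact box $\Omega$. Let $v\in(0,1]$, $p\in\mathbb R^n$ and $f,g\in\mathcal F^s$ satisfy

$$|F_f(p)|,\,|F_g(p)|\le2Mv,\qquad|\partial^\nu(f-g)(p)|\le v^s\quad(|\nu|\le q).$$

Then $u(t,y)=x_f(t;p+v\omega(y))-x_g(t;p+v\omega(y))$ satisfies

$$\|\partial_t^ju\|_{\mathcal H^s(\Omega)}\le C_{\omega,\Omega}\,v^s\qquad(0\le j\le m).$$

*Proof.* The rescaled field $G_f(\zeta)=F_f(p+v\zeta)/v$ is $M$-Lipschitz, and $|G_f(0)|\le2M$. Its trajectories

$$X_f(t,y)=\frac{\Phi_f^t(p+v\omega(y))-p}{v}$$

therefore stay in a fixed ball on bounded sets of $(t,y)$. The same holds for $g$.

Let $\pi$ be the Taylor polynomial of $g$ at $p$ of degree $q$. The rescaled field $G_\pi$ is a polynomial with uniformly bounded coefficients. By Taylor's theorem and the hypothesis, the fields

$$R_f=v^{1-s}(G_f-G_\pi),\qquad R_g=v^{1-s}(G_g-G_\pi)$$

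are uniformly bounded in $\mathcal H^s$ on every fixed ball. Hence so are $G_f$ and $G_g$.

Put $W=v^{1-s}(X_f-X_g)$. Then $W(0,y)=0$ and

$$\partial_tW=R_f(X_f)-R_g(X_g)+A(X_f,X_g)\,W,$$

where $A(a,b)=\int_0^1DG_\pi(b+\theta(a-b))\,d\theta$. By Grönwall's inequality, $W$ is uniformly bounded. The triple $(X_f,X_g,W)$ thus solves an autonomous system whose right-hand side is uniformly bounded in $\mathcal H^s$ on a ball containing its range. Lemma B.1 bounds $W$ and $\partial_tW$ in $\mathcal H^s(\Omega)$. Finally, $(u,\partial_tu,\dots,\partial_t^{m-1}u)=v^sW$. ∎

For the converse, let $z_*=(0,e_1,0,\dots,0)$. For $a\in E$ and $v\in(0,1]$, put $B_{a,v}=B(a+vz_*,v/4)$. The symbols $x_0$, $F_0$, $\Phi_0$ refer to the equation $x^{(m)}=0$, and $(0,y)$ denotes a point of $\mathbb R\times\mathbb R^{n-1}$.

**Lemma 4.6.** There are $\tau\in(0,T/3]$ and $\mu_0>0$ with the following property. Put $Y=[-\tau,\tau]^{n-1}$ and $\Omega=[\tau,2\tau]\times Y$. For all $a\in E$, $v\in(0,1]$, $\mu\in(0,\mu_0]$ and $u\in\mathcal U(\Omega)$, there is a function $f$ supported in $B_{a,v}$ with $\|f\|_{\mathcal H^s}\le C\mu$ such that

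$$\Phi_f^t(z_y)\in B_{a,v},\qquad x_f(t;z_y)=x_0(t;z_y)+\mu v^su(t,y)\,e_1$$

for all $t\in[0,3\tau]$ and $y\in Y$, where $z_y=a+v(z_*+(0,y))$.

*Proof.* The map $X(t,y)=\Phi_0^t(z_*+(0,y))$ has the identity as its derivative at the origin. For small $\tau$, it maps a neighborhood of $[0,3\tau]\times Y$ diffeomorphically into $B_{0,1}$. Define

$$V=(ue_1,\partial_tu\,e_1,\dots,\partial_t^{m-1}u\,e_1)\circ X^{-1},\qquad U=(\partial_t^mu\,e_1)\circ X^{-1},$$

extended by zero. Both are uniformly bounded in $\mathcal H^s(\mathbb R^n)$.

Let $\lambda=\mu v^{s-1}$ and $\Theta=\mathrm{id}+\lambda V$. If $\mu_0$ is small, then $\operatorname{Lip}(\lambda V)\le\frac12$, so $\Theta$ is a bijection of $\mathbb R^n$. It fixes every point outside $B_{0,1}$, and hence preserves $B_{0,1}$. The function $\tilde f=\lambda U\circ\Theta^{-1}$ is supported in $B_{0,1}$, and $\|\tilde f\|_{\mathcal H^s}\le C\lambda$ by Lemma B.1.

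The curve $x_0(t;z_*+(0,y))+\lambda u(t,y)e_1$ has state $\Theta(X(t,y))$. Its $m$-th derivative is $\lambda\partial_t^mu\,e_1=\tilde f(\Theta(X(t,y)))$. So it solves (1) with right-hand side $\tilde f$ on $[0,3\tau]$. Now take $f(z)=v\tilde f((z-a)/v)$. This rescaling multiplies the displacement by $v$ and the $\mathcal H^s$ norm by at most $v^{1-s}$. ∎

## 5 Complexity in learning higher-order ODEs

### 5.1 Information-theoretic complexity

Set

$$\beta=\max\Big\{\frac{n-1}s,\ \frac n{s+r}\Big\}.$$

The two terms are equal exactly when $s=r(n-1)$, and then $\beta=1/r$. For $\lambda\ge1$, let

$$\Psi(\lambda)=\begin{cases}\lambda^\beta,&s\ne r(n-1),\\ \lambda^{\beta}\log^{1+\frac1{2r}}(2\lambda),&s=r(n-1).\end{cases}$$

**Lemma 5.1.** Fix $\Omega$. Then $H(\eta;\mathcal U,\|\cdot\|_{(k)})\lesssim\Psi(1/\eta)$ for $0<\eta\le1$. For all sufficiently small $\eta$, we also have $H(\eta;\mathcal U,\|\cdot\|_{(k)})\gtrsim\Psi(1/\eta)$.

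*Proof.* See Appendix C.1. ∎

We now add up the contributions of all speeds.

**Lemma 5.2 (Upper bound).** Let $\delta\in\mathbb D$ with $\delta<1$, and put $\epsilon=\delta^s$. Then

$$H(C\epsilon;\mathcal F^s,\rho_k)\lesssim\delta^{-d}\log(1/\epsilon)+\sum_{v\in\mathbb D,\ v\ge\delta}v^{-d}\,\Psi(v^s/\epsilon).$$

*Proof.* We assign a record to each $f\in\mathcal F^s$ in two stages.

First, for each $v\ge\delta$, record the subset $P_v(f)$ of $P_v$. For $p\in P_v$ and $|\nu|\le q$, also record which cell of a fixed grid of diameter $\epsilon$ contains $\partial^\nu f(p)$. By (3), this takes $O(\delta^{-d}\log(1/\epsilon))$ bits. For each first-stage record that occurs, fix one function $f_*$ having that record.

Second, consider the following families of initial states $p+v\omega(y)$, with $y\in[0,1]^{n-1}$:

- the faces $p+v\Sigma_i$, for $v\ge\delta$, $p\in P_v(f)$ and $1\le i\le n$;
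- the sphere $\partial B_D$, for which $p=0$, $v=1$, and $\omega$ is given by spherical coordinates.

Note that $0\in P_1(f)$ for every $f$. Since $\epsilon\le v^s$, Lemma 4.5 applies to $f$ and $f_*$ on each family. We use a box $\Omega$ containing $[0,2T]\times[0,1]^{n-1}$ in its interior, and multiply the resulting function by a fixed smooth cutoff that is supported in $\Omega$ and equals 1 on the smaller box. Each of its $d$ components then lies in $Cv^s\mathcal U$. Record which member of a fixed optimal cover by sets of diameter $\epsilon$ contains it. By Lemma 5.1, this takes $O(\Psi(v^s/\epsilon))$ bits per family. The total length of the record is thus as claimed.

Suppose that $f$ and $g$ have the same record. Then

$$\|x_f(\cdot\,;z')-x_g(\cdot\,;z')\|_{C^k([0,2T])}\le C\epsilon\tag{4}$$

for every $z'$ in one of the families. This gives assumption 2 of Lemma 4.3, with $C\epsilon$ in place of $\epsilon$. To verify assumption 1, apply Lemma 4.4 to $z\in B_D$.

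In case (a), the trajectory $\Phi_f^t(z)$ stays in $B(p,C\delta)$ for $0\le t\le T$. On this ball, $|f-g|\le C\epsilon$ by Taylor's theorem. Grönwall's inequality gives $\|S_fz-S_gz\|_{C^k}\le C\epsilon$.

In case (b), we have $S_fz=x_f(t+\cdot\,;z')$. By (4), this curve is within $C\epsilon$ of $x_g(t+\cdot\,;z')=S_g(\Phi_g^tz')$.

The same argument applies with $f$ and $g$ exchanged. Lemma 4.3 now gives $\rho_k(f,g)\le C\epsilon$. ∎

**Lemma 5.3 (Lower bound).** For all sufficiently small $\epsilon$,

$$H(c\epsilon;\mathcal F^s,\rho_k)\gtrsim\sum_{v\in\mathbb D,\ \epsilon^{1/(2s)}\le v\le D/4}v^{-d}\,\Psi(v^s/\epsilon).$$

*Proof.* For each $v$ in the sum, consider the $\asymp v^{-d}$ balls $B_{a,v}$ with $a\in E\cap v\mathbb Z^n\cap B_{D/2}$. They lie in $B_D$. All these balls are disjoint. Indeed, for equal $v$ the centers are at least $v$ apart, and the points of $B_{a,v}$ have distance between $3v/4$ and $5v/4$ from $E$.

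Take $\Omega$ from Lemma 4.6. Since $\epsilon/v^s\le\sqrt\epsilon$, Lemma 5.1 provides a set $\mathcal V_v\subset\mathcal U(\Omega)$ with mutual distances greater than $\epsilon/v^s$ and with $\log\#\mathcal V_v\gtrsim\Psi(v^s/\epsilon)$.

For each ball $B_{a,v}$, choose any $u\in\mathcal V_v$, and add up the corresponding functions from Lemma 4.6. The supports are disjoint, so the sum has $\mathcal H^s$ norm at most $C\mu$. It belongs to $\mathcal F^s$ once $\mu$ is fixed small enough.

Let $f$ and $g$ arise from choices that differ on $B_{a,v}$. By Lemma 4.6, there is $y\in Y$ with $\|S_fz_y-S_gz_y\|_{C^k}\gtrsim\epsilon$. These two solutions agree on $[0,\tau]$, because functions in $\mathcal U(\Omega)$ vanish for $t\le\tau$. Lemma 4.2 gives $\rho_k(f,g)\gtrsim\epsilon$. Counting the choices proves the lemma. ∎

Together, the two bounds give the main result.

**Theorem 5.1.** Let $m\ge2$, $d\ge1$, $s\ge1$ and $0\le k\le m-1$. Put $n=md$ and $r=m-k$. Let $\Lambda(\epsilon)=\log(1/\epsilon)$ if $n=2$, and $\Lambda(\epsilon)=1$ if $n\ge3$. Then, as $\epsilon\to0$,

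$$H(\epsilon;\mathcal F^s,\rho_k)\asymp\begin{cases}\epsilon^{-(n-1)/s}\,\Lambda(\epsilon),&s<r(n-1),\\[3pt] \epsilon^{-1/r}\log^{1+\frac1{2r}}(1/\epsilon)\,\Lambda(\epsilon),&s=r(n-1),\\[3pt] \epsilon^{-n/(s+r)},&s>r(n-1).\end{cases}$$

*Proof.* For $\epsilon^{1/s}\le v\le1$ we have

$$v^{-d}\,\Psi(v^s/\epsilon)\le v^{s\beta-d}\,\Psi(1/\epsilon),$$

and the two sides are comparable when $v\ge\epsilon^{1/(2s)}$. Moreover, $s\beta\ge n-1\ge d$, and $s\beta=d$ holds exactly when $n=2$ and $s\le r$.

If $s\beta>d$, the sums in Lemmas 5.2 and 5.3 are both of order $\Psi(1/\epsilon)$. If $s\beta=d$, both are of order $\Psi(1/\epsilon)\log(1/\epsilon)$. In either case they absorb the term $\epsilon^{-d/s}\log(1/\epsilon)$ in Lemma 5.2. Monotonicity of $H$ extends the upper bound from $\epsilon=\delta^s$ to all small $\epsilon$. ∎

**Remark 5.1.** For scalar second-order Lipschitz equations under the distance of [1], the logarithmic exponent is $\frac52=1+1+\frac12$. One logarithm counts the dyadic speeds. Another counts the aspect ratios of the perturbations available at each speed. The remaining half arises because perturbations of $J$ aspect ratios can be superposed at a cost of $\sqrt J$ in the Lipschitz constant, while their effects on some solution add up linearly in $J$.

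### 5.2 Sample complexity

Consider deterministic procedures that choose initial states in $B_D$, possibly adaptively, and observe the corresponding solutions exactly on $[0,T]$. Let $N_{\rm sol}(\epsilon)$ be the least number of solutions with which such a procedure returns, for every $f\in\mathcal F^s$, a function $\hat f$ satisfying $\|f-\hat f\|_{L^\infty(B_{D/2})}\le\epsilon$.

**Theorem 5.2.** For $m\ge2$, $d\ge1$ and $s\ge1$,

$$N_{\rm sol}(\epsilon)\asymp\epsilon^{-(n-1)/s}\,\Lambda(\epsilon).$$

The upper bound is attained by a set of initial states that does not depend on $f$. It remains valid if only positions are measured, with time step $c\epsilon^{1/s}$ and measurement errors at most $c\epsilon^{1+m/s}$.

*Proof.* See Appendix C.2. ∎

## Appendix A. Metric entropy and interpolation

A set whose mutual distances exceed $\eta$ has at most $2^{H(\eta)}$ elements, and a maximal such set has at least $2^{H(2\eta)}$. In a normed space, adding covers gives

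$$H\Big(\sum_i\eta_i;\sum_iA_i\Big)\le\sum_iH(\eta_i;A_i).\tag{5}$$

**Lemma A.1 (Volume bound).** A ball of radius $a$ in an $N$-dimensional normed space has $H(\eta)\le N\log(1+4a/\eta)$, and $H(\eta)=0$ for $\eta\ge2a$. In particular, $H(\eta)\le C_pN(a/\eta)^p$ for every $p>0$.

**Lemma A.2 (Dual Sudakov inequality [15]).** Let $\|\cdot\|$ be a norm on $\mathbb R^N$, and let $G$ be a standard Gaussian vector. The Euclidean unit ball has entropy at most $C(\mathbb E\|G\|/\eta)^2$ at scale $\eta$ in this norm, with an absolute constant $C$.

**Lemma A.3 (DeVore–Scherer [16]).** Let $s$ be a positive integer, $\|U\|_{W^{s,4}(\mathbb R^n)}\le1$, and $\lambda>0$. Then $U=U_1+U_2$ with $\|U_1\|_{W^{s,\infty}}\le C\lambda$ and $\|U_2\|_{W^{s,2}}\le C/\lambda$.

Indeed, [16] gives $(W^{s,1},W^{s,\infty})_{1-1/p,\,p}=W^{s,p}$ for $1<p<\infty$. By reiteration, $(W^{s,2},W^{s,\infty})_{1/2,\,4}=W^{s,4}$. The $K$-functional of $U$ for the latter pair is therefore at most $Ct^{1/2}$, and we take $t=\lambda^{-2}$.

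## Appendix B. Hölder functions and flows

**Lemma B.1.** Let $s\ge1$.

1. Products and compositions of $\mathcal H^s$ maps on convex domains belong to $\mathcal H^s$. If $V\in\mathcal H^s(\mathbb R^n;\mathbb R^n)$ and $\operatorname{Lip}(V)\le\frac12$, then $(\mathrm{id}+V)^{-1}-\mathrm{id}\in\mathcal H^s$.
2. Suppose that $\partial_tX=G(X)$ on a compact box meeting $\{t=0\}$, that $X(0,\cdot)$ is smooth, and that $G\in\mathcal H^s$ on an open ball containing the range of $X$. Then $X,\partial_tX\in\mathcal H^s$.

In each case the resulting norms are bounded in terms of the norms of the data and the domains.

These facts are standard. The first follows from the Leibniz and chain rules and the inverse function theorem. The second follows by applying Grönwall's inequality to the variational equations of orders at most $q$ [17, Chapter V] and to their differences.

The next lemma is a standard sampling inequality; compare [18].

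**Lemma B.2.** Let $\sigma\ge1$ and let $B$ be a fixed ball. Suppose that every point of $B$ is within $\delta$ of a set $\Gamma$. Let $[g]_\sigma\le1$ on a convex set containing $B\cup\Gamma$, and let $|g|\le\delta^\sigma$ on $\Gamma$. If $\delta$ is small, then $|\partial^\nu g|\le C\delta^{\sigma-|\nu|}$ on $B$ for $|\nu|<\sigma$.

*Proof.* Given $z\in B$, take a ball $B'\subset B$ of radius $A\delta$ containing $z$, where $A\geq 1$ is a constant. Let $P$ be the Taylor polynomial of $g$ at $z$ of degree $\lceil\sigma\rceil-1$. At the points of $\Gamma$ within $\delta$ of $B'$, we have $|P|\le C_A\delta^\sigma$. By equivalence of norms on polynomials, $|\nabla P|\le C(A\delta)^{-1}\sup_{B'}|P|$ on the doubled ball. Hence

$$\sup_{B'}|P|\le C_A\delta^\sigma+CA^{-1}\sup_{B'}|P|.$$

For large $A$ this gives $\sup_{B'}|P|\lesssim\delta^\sigma$. Equivalence of norms then bounds $\partial^\nu g(z)=\partial^\nu P(z)$. ∎

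## Appendix C. Proofs

### C.1 Proof of Lemma 5.1

Translating and rescaling the coordinates affects only constants, so we take $\Omega=[-1,2]^n$. We also regard functions supported in $\Omega$ as functions on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. All entropies in this subsection refer to $\|\cdot\|_{(k)}$.

On $[0,1]^n$, let $\mathfrak h(t,y)=\operatorname{sgn}(t-\frac12)\operatorname{sgn}(y_1-\frac12)$. Fix $\psi(t,y)=\psi_1(t)\psi_2(y)\in C_c^\infty((0,1)^n)$ such that $\varphi=\partial_t^k\psi$ satisfies

$$\int\varphi=0,\qquad\int\varphi\,\mathfrak h=1.\tag{6}$$

To obtain this, take $\psi_2$ of mean zero with nonzero pairing against $\operatorname{sgn}(y_1-\frac12)$. A suitable $\psi_1$ exists because the $k$-th distributional derivative of $\operatorname{sgn}(t-\frac12)$ is nonzero.

For reciprocals of integers $w\le h\le1$, let $\mathcal R(h,w)$ be the partition of $[0,1]^n$ into boxes $R=I\times Q$, where $I$ has length $h$ and $Q$ is a cube of side $w$. Let $\psi_R,\varphi_R,\mathfrak h_R$ be the copies of $\psi,\varphi,\mathfrak h$ transplanted to $R$, with unchanged height. Then

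$$|\partial^\nu\partial_t^a(h^mw^s\psi_R)|\le C_\nu w^{s-|\nu|}\quad(a\le m),\qquad\partial_t^k(h^mw^s\psi_R)=h^rw^s\varphi_R.\tag{7}$$

#### The case $s\ne r(n-1)$

*Lower bound.* By (7), the functions $ch^mw^s\sum_{R\in\mathcal R(h,w)}\pm\psi_R$ belong to $\mathcal U$ and have mutual distances $\gtrsim h^rw^s$. There are $h^{-1}w^{-(n-1)}$ free signs. The choices $h=1$ and $h=w$ give the exponents $(n-1)/s$ and $n/(s+r)$, respectively.

*Upper bound.* Take smooth Littlewood–Paley decompositions in $t$, with index $i\ge0$, and in all variables, with index $j\ge0$. They give $u=\sum_{i\le j+1}u_{ij}$, where $u_{ij}$ has spectrum in $\{|\xi_1|\le2^{i+1},\ |\xi|\le2^{j+1}\}$. Since $u$ and $\partial_t^mu$ are bounded in $\mathcal H^s$, we have $\|u_{ij}\|_\infty\lesssim2^{-mi-sj}$. By Bernstein's inequality, $u_{ij}$ lies in a $\|\cdot\|_{(k)}$-ball of radius $O(2^{-ri-sj})$ in a space of dimension $O(2^{i+(n-1)j})$.

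If $s<r(n-1)$, put $l=i$ and $\sigma=s$, and read the upper signs below. If $s>r(n-1)$, put $l=j+1-i$ and $\sigma=s+r$, and read the lower signs. In both cases the dimension is $O(2^{\sigma\beta j\pm l})$, the radius is $O(2^{-\sigma j\mp rl})$, and $\pm(1-r\beta)<0$.

Let $\eta=2^{-\sigma J}$, and cover the block $(i,j)$ at scale $\eta2^{-\theta(l+|j-J|)}$. Apply Lemma A.1 with $p=\beta+\theta'$ for $j\ge J$, and with $p=\beta-\theta'$ for $j<J$. The entropy of the block is at most

$$C\eta^{-\beta}\,2^{(\pm(1-rp)+p\theta)l}\;2^{(p\theta-\sigma\theta')|j-J|}.$$

Choose $\theta'>0$ and then $\theta>0$ so small that both coefficients in the exponents are negative. Summing with (5) gives $H(C\eta;\mathcal U)\lesssim\eta^{-\beta}$.

#### The case $s=r(n-1)$

Here $s$ is an integer. Put $\|u\|_{[p]}=\|(1+\partial_t)^mu\|_{W^{s,p}(\mathbb T^n)}$. Let $\mathcal U_2$ be the unit ball of the Hilbert norm $\|\cdot\|_{[2]}$. Let $\mathcal U_4$ consist of the smooth functions supported in $[0,1]^n$ with $\|u\|_{[4]}\le1$. We prove the upper bound for $\mathcal U_2$ and the lower bound for $\mathcal U_4$, and then transfer both to $\mathcal U$.

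**Step 1: the upper bound for $\mathcal U_2$.** For $\ell\ge1$, let

$$\Gamma_\ell=\{\xi\in\mathbb Z^n:\ 2^{\ell-1}\le(1+|\xi_1|)(1+|\xi|)^{n-1}<2^\ell\}.$$

For fixed $\xi_1$ there are $O(2^\ell/(1+|\xi_1|))$ such frequencies. Hence $\#\Gamma_\ell\lesssim N_\ell:=\ell2^\ell$. Let $K_\ell$ be the set of functions in $\mathcal U_2$ with spectrum in $\Gamma_\ell$. The sines and cosines with these frequencies, normalized in $\|\cdot\|_{[2]}$, are orthonormal. Their $\|\cdot\|_{(k)}$-norms are at most

$$C(1+|\xi_1|)^{-r}(1+|\xi|)^{-s}\lesssim2^{-r\ell}.$$

In particular, $K_\ell$ has radius $O(\sqrt{N_\ell}\,2^{-r\ell})$. So $\mathcal U_2\subset\sum_\ell K_\ell$, with convergence in $\|\cdot\|_{(k)}$.

Let $G$ be a standard Gaussian vector in the span of $K_\ell$. For $j\le k$, each value of $\partial_t^jG$ has variance $O(N_\ell2^{-2r\ell})$. By Bernstein's inequality, $\|\partial_t^jG\|_\infty$ is at most twice its maximum over a grid of $O(2^{n\ell})$ points. The usual bound for Gaussian maxima yields

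$$\mathbb E\|G\|_{(k)}\lesssim\sqrt{N_\ell}\,a_\ell,\qquad a_\ell:=\sqrt\ell\,2^{-r\ell}.$$

Lemma A.2 gives $H(\eta;K_\ell)\lesssim N_\ell(a_\ell/\eta)^2$. For $\eta\le a_\ell$, we first cover at scale $a_\ell$ and then refine by Lemma A.1. This gives $H(\eta;K_\ell)\lesssim N_\ell\log(2a_\ell/\eta)$.

Now apply (5) with $\eta_\ell=a_J2^{-|\ell-J|/4}$. Since $r\ge1$,

$$H(Ca_J;\mathcal U_2)\lesssim\sum_{\ell\le J}N_\ell(1+J-\ell)+N_J\sum_{\ell>J}(\ell/J)^2\,2^{(3/2-2r)(\ell-J)}\lesssim N_J .$$

As $N_J\asymp\Psi(1/a_J)$, we obtain

$$H(\eta;\mathcal U_2)\lesssim\Psi(1/\eta)\qquad(0<\eta\le1).\tag{8}$$

Since $\mathcal U\subset C\mathcal U_2$, this proves the upper bound of the lemma.

**Step 2: a small ball inequality.** Fix a large even integer $b$. For $J\ge1$ and $1\le j\le J$, set

$$h_j=b^{-(n-1)j},\qquad w_j=b^{\,j-nJ},\qquad\mathcal R_j=\mathcal R(h_j,w_j).$$

Then $w_j\le h_j$. Each $\mathcal R_j$ consists of $N=b^{n(n-1)J}$ boxes of volume $1/N$, and $h_j^rw_j^s=N^{-r}$. We claim that, for all real coefficients $c_R$,

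$$\Big\|\sum_{j=1}^J\sum_{R\in\mathcal R_j}c_R\varphi_R\Big\|_\infty\ge\frac1{2N}\sum_{j=1}^J\sum_{R\in\mathcal R_j}|c_R|.\tag{9}$$

Put $g_j=\sum_{R\in\mathcal R_j}\operatorname{sgn}(c_R)\mathfrak h_R$, and consider the Riesz product $\Pi=\prod_{j}(1+g_j)\ge0$ on $[0,1]^n$. Fix $R=I\times Q\in\mathcal R_j$.

For $i<j$, the interval $I$ lies in one half of a time interval of $\mathcal R_i$. So, on $R$, the function $g_i$ depends only on $y$. It has mean zero on the grid cubes of side $w_i$, and is constant on those of side $w_i/b$. Averaging successively at the scales $w_1,\dots,w_{j-1}$ shows that $\Pi_-=\prod_{i<j}(1+g_i)$ has mean 1 on each grid cube of side $w_j/b$ in $Q$.

For $i>j$, the cube $Q$ lies in one half of a cube of $\mathcal R_i$. So, on $R$, the function $g_i$ depends only on $t$. Averaging at the scales $h_J,\dots,h_{j+1}$ shows that $\Pi_+=\prod_{i>j}(1+g_i)$ has mean 1 on each grid interval of length $h_j/b$ in $I$.

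Cut $R$ into $b^n$ congruent cells by dividing each side into $b$ parts. On each cell, $\Pi_-\Pi_+$ is nonnegative with mean 1, the factor $1+g_j$ is constant, and $\varphi_R$ oscillates by at most $C/b$. Here $C$ depends only on $\varphi$. It follows that $\int_R\Pi=1/N$, so $\int\Pi=1$. It also follows that

$$\Big|\int\varphi_R\,\Pi-\int\varphi_R\,(1+g_j)\Big|\le\frac{2C}{bN}.$$

By (6), the second integral equals $\operatorname{sgn}(c_R)/N$. For $b\ge4C$, we obtain $c_R\int\varphi_R\Pi\ge|c_R|/(2N)$. Summing over all boxes proves (9).

**Step 3: the lower bound for $\mathcal U_4$.** For $\sigma\in\{\pm1\}^{JN}$, define

$$u_\sigma=J^{-1/2}\sum_{j=1}^Jh_j^mw_j^s\sum_{R\in\mathcal R_j}\sigma_R\psi_R .$$

Take $\sigma$ uniformly at random, and let $a\le m$ and $|\nu|\le s$. By (7), each value of $\partial^\nu\partial_t^au_\sigma$ is a sum of at most $J$ independent symmetric terms of size $O(J^{-1/2})$. Its fourth moment is bounded, so $\mathbb E\|u_\sigma\|_{[4]}^4\le C$. Hence $u_\sigma\in C\mathcal U_4$ for at least half of all $\sigma$.

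By Hoeffding's inequality, a Hamming ball of radius $JN/4$ contains at most the fraction $e^{-JN/8}$ of all sign vectors. From the good half we can therefore select, greedily, at least $\frac12e^{JN/8}$ vectors with mutual Hamming distances greater than $JN/4$. For any two of them, (7) and (9) give

$$\|u_\sigma-u_{\sigma'}\|_{(k)}>\tfrac14\sqrt J\,N^{-r}.$$

Thus $H(\eta_J;\mathcal U_4)\gtrsim JN$ for large $J$, where $\eta_J=c\sqrt JN^{-r}$. Since $J\asymp\log N$, we have $JN\asymp\Psi(1/\eta_J)$. Consecutive values of $\eta_J$ have bounded ratio, so

$$H(\eta;\mathcal U_4)\gtrsim\Psi(1/\eta)\qquad\text{for small }\eta.\tag{10}$$

**Step 4: passage to $\mathcal U$.** Let $u\in\mathcal U_4$ and $\lambda\ge1$. On $\mathbb R^n$, split $(1+\partial_t)^mu=U_1+U_2$ by Lemma A.3. The operator $(1+\partial_t)^{-1}$ is convolution in $t$ with $e^{-t}\mathbf 1_{t>0}$. Consequently, for $j\le m$, the operator $\partial_t^j(1+\partial_t)^{-m}$ is convolution with a finite measure, and is bounded on $W^{s,2}$ and $W^{s,\infty}$.

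Let $\chi$ be a smooth cutoff that is supported in $\Omega$ and equals 1 on $[0,1]^n$. Then

$$u=\chi\,(1+\partial_t)^{-m}U_1+\chi\,(1+\partial_t)^{-m}U_2\ \in\ C_0\lambda\,\mathcal U+C_0\lambda^{-1}\mathcal U_2 .$$

For $\lambda\ge C_0$ and small $\eta$, the bounds (10), (5) and (8) give

$$c\,\Psi(1/\eta)\le H(2\eta;\mathcal U_4)\le H\Big(\frac\eta{C_0\lambda};\mathcal U\Big)+C\lambda^{-1/r}\,\Psi(1/\eta),$$

with $c$ and $C$ independent of $\lambda$. Fixing $\lambda$ so large that $C\lambda^{-1/r}\le c/2$ proves the lower bound for $\mathcal U$. ∎

### C.2 Proof of Theorem 5.2

*Upper bound.* Let $\delta\in\mathbb D$ be small. For $v\in\mathbb D$ with $v\ge\delta$, for $p\in P_v$, and for $1\le i\le n$, take the points of $p+\delta\mathbb Z^n$ on the face $p+v\Sigma_i$. Let $Z$ consist of all such points that lie in $B_D$. By (3),

$$\#Z\lesssim\sum_{v\ge\delta}v^{-d}(v/\delta)^{n-1}\lesssim\delta^{-(n-1)}\Lambda(\delta).$$

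By Lemma 4.4 and Grönwall's inequality, every point of $B_{D/2}$ is within $C\delta$ of

$$\Gamma=\{\Phi_f^t(z):\ z\in Z,\ 0\le t\le T\}.$$

Measure the positions along these solutions with time step at most $\delta$ and errors at most $\delta^{m+s}$. Let $\hat f\in\mathcal F^s$ be any function consistent with the data within this error. One exists, namely $f$.

For $z\in Z$, the difference $e=S_fz-S_{\hat f}z$ is uniformly bounded in $\mathcal H^{m+s}([0,T])$, by Lemma B.1. At the sampling times, $|e|\le2\delta^{m+s}$. Lemma B.2 gives $\|e\|_{C^m}\lesssim\delta^s$, and therefore

$$|(f-\hat f)(\Phi_f^tz)|\le|e^{(m)}(t)|+L\|e\|_{C^{m-1}}\lesssim\delta^s .$$

Applying Lemma B.2 to $f-\hat f$ and $\Gamma$ yields $|f-\hat f|\lesssim\delta^s$ on $B_{D/2}$. It remains to take $\delta$ comparable to a small multiple of $\epsilon^{1/s}$.

*Lower bound.* Run the procedure on $f=0$. For this equation the speed is $|F_0(z)|=\operatorname{dist}(z,E)$, and it changes by at most a factor $e^T$ along each observed trajectory. Consider the measure

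$$d\mu(z)=\frac{dz}{\delta+\operatorname{dist}(z,E)} .$$

A trajectory with initial speed $v$ has length $O(v)$. Its $\delta$-neighborhood has volume $O((v+\delta)\delta^{n-1})$, and the density of $\mu$ there is $O(1/(v+\delta))$. So this neighborhood has $\mu$-measure $O(\delta^{n-1})$. On the other hand, $\mu(B_{D/2})\asymp\Lambda(\delta)$, because $E$ has codimension 1 if $n=2$ and codimension at least 2 otherwise.

If the procedure uses fewer than $c\delta^{-(n-1)}\Lambda(\delta)$ solutions, there is therefore a point $z\in B_{D/2}$ such that no observed trajectory meets $B(z,\delta)$. The class $\mathcal F^s$ contains a bump $g$ supported in this ball with $|g(z)|=c'\delta^s$. The procedure makes the same choices and receives the same data for $g$ as for $0$. For one of these two equations its error is at least $c'\delta^s/2$. Choosing $c'\delta^s=3\epsilon$ completes the proof. ∎
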